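\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Co-Training with Hidden Views: Efficient Generalization\\ from Logarithmically Many Labels without a Feature Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-training saves labels when the features divide into views that each determine the label and are independent given it. Existing guarantees assume that the learner is told this division. We study the problem when it is hidden. With three hidden views, we give a polynomial-time algorithm that learns a halfspace in $d$ dimensions to error $\eps$ from unlabeled data and $O(\log d/\eps)$ labels, which is optimal. The distribution within each view is arbitrary, and no margin or initial predictor is required. With two hidden views, $\Omega(d/\eps)$ labels can be necessary, as in supervised learning. The logarithmic bound returns if each of the two views has a feature whose extreme values indicate the same class. The gap between two and three views is combinatorial: a distribution on $d$ discrete features admits at most $d-2$ three-view labelings up to sign, linear or not, but may admit exponentially many two-view labelings. The algorithm does not recover the views, a task that we show is as hard as learning parities with noise.
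\end{abstract}

\section{Introduction}
Labels are expensive and unlabeled data is cheap. Co-training~\cite{BM98} is one of the few methods that provably exploits this imbalance. Suppose each example consists of two views that both determine the label and are independent given it. A halfspace in $d$ dimensions can then be learned in polynomial time from unlabeled data and a single label~\cite{BB10}, whereas a supervised learner needs order $d/\eps$ labels. Pan and Woodard~\cite{PW25} build on sufficiency and conditional independence to study multimodal learning under scarce labels and distribution shift. They name more than two modalities as a direction for further work.

These guarantees also assume that the learner knows which features form which view. For features pooled from many sources, this is rarely known. Nigam and Ghani~\cite{NG00} raised the problem of co-training without a given split, and later work proposed heuristics for constructing one~\cite{DLZ11,CWC11}. To our knowledge, no efficient method has been proved to work when the features within a view may depend on each other arbitrarily.

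This paper shows that three views need not be disclosed to the learner, whereas two in general must be.

\subsection{Contributions}
\textbf{Efficient learning from three hidden views:} Halfspaces are learnable in polynomial time from $O(\log d/\eps)$ labels under every distribution with three hidden views (Theorems~\ref{thm:list} and~\ref{thm:main}). This label bound is optimal.

\textbf{Two hidden views:} In general they save no labels (Proposition~\ref{prop:lower}). They give the full saving, in polynomial time, if each contains a feature that marks the same class. The learner need not know which features these are.

\textbf{Identifiability for arbitrary classifiers:} The unlabeled distribution leaves at most $d-2$ possible three-view labelings, up to sign (Theorem~\ref{thm:count}).

\textbf{Learning without finding the split:} Finding a valid split is as hard as learning parities with noise, even from labeled data (Proposition~\ref{prop:lpn}). If that problem is hard, no method that first finds the views and then co-trains can match our guarantee.

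\subsection{Related Work}
Blum and Mitchell~\cite{BM98} reduced co-training to learning with random label noise, given a weak initial predictor. Dasgupta, Littman and McAllester~\cite{DLM01} bounded the error in terms of disagreement. The closest result to ours is that of Balcan and Blum~\cite{BB10}, who removed the initial predictor for halfspaces. Independence was relaxed in~\cite{BBY04,BM17}. Steinhardt and Liang~\cite{SL16} used three views to estimate and minimize certain losses from unlabeled data. In all of these works the views are given.

For unknown views, Du, Ling and Zhou~\cite{DLZ11} search over splits using empirical tests. Chen, Weinberger and Chen~\cite{CWC11} train two linear classifiers constrained to use disjoint features. Jaffe et al.~\cite{JFN16} detect groups of dependent binary predictors, in a model where each group is independent given a further latent bit. We assume no model within a view. Appendix~\ref{app:related} credits the techniques that we borrow.

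\section{Preliminary and Problem Formulation}
\subsection{Notation and Definitions}
Examples $x$ are drawn from a distribution $P$ on integer vectors in $[-2^b,2^b]^d$, and have a label $Y=Y(x)\in\{-1,+1\}$. The risk of a classifier is $R(h)=P(h(x)\ne Y)$. We write $x_S$ for the features indexed by $S$, $|\cdot|$ for the Euclidean norm, and $a_-=\max(-a,0)$. Throughout, $\eps\le1/16$. ``Polynomial'' means polynomial in $d$, $b$ and $1/\eps$, unless further parameters are named.

\subsection{The Hidden-View Learning Setting}
The index set $\{1,\dots,d\}$ is partitioned into views $S_1,\dots,S_V$, where $V\in\{2,3\}$. More views can be combined into three. A view is \emph{linearly sufficient} if some affine function $\ell$ of its features satisfies $Y\ell(x)>0$ on the support of $P$. The learner sees only the vector $x$.

\subsection{Problem Formulation}
The learner receives $N_U$ unlabeled and $N_L$ labeled examples. It must output a halfspace of risk at most $\eps$, with probability at least $1-\delta$. We want $N_U$ and the running time to be polynomial, and $N_L$ to be as small as possible. Trying every partition would take exponential time.

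\subsubsection{Co-Training Strategy with Hidden Views}\label{sec:state}
The learner keeps a partition of the features into \emph{groups}, initially singletons, each contained in one view. It merges two groups only on evidence that they share a view. Some groups are \emph{active}, and the others are ignored. It also keeps a \emph{region} $U$ of points that it has not yet labeled. The region is an intersection of events that each depend on one group. Conditional independence of the views therefore still holds under $Q=P(\cdot\mid U)$.

The evidence for merging comes from the following observation. Let $t$ be an affine function with the same sign as $Y$, and let $t^{(v)}$ be its part in view $v$. Then
\begin{align}
 e^{-|t|/\sigma}=\prod_v e^{-Yt^{(v)}/\sigma}. \label{eq:tilt}
\end{align}
The left side can be computed without knowing the label or the views. The right side shows that weighting by it preserves conditional independence. For small $\sigma$, this weight forces $t$ to be nearly zero. Within a class, either the contributions of the groups cancel, which exposes two groups in the same view, or each contribution is nearly constant. In the second case, one group alone can recognize a set of points that is far from the boundary, and these points can be labeled.

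\subsection{Proposed Algorithm}\label{sec:alg}
Two preliminary operations remove the need for a margin.

\emph{Dithering.} By Cramer's rule, a linearly sufficient view has an affine function $\ell$ with $Y\ell\ge1$ and integer coefficients of size at most $\Lambda=2^{\poly(d,b)}$. Let $K=\lceil5/\eps\rceil$. Replace $x$ by $2dK\Lambda x+\xi$, where $\xi$ is independent and uniform on $\{1,\dots,K\}^d$. This preserves conditional independence and linear sufficiency, and each new feature determines the old one. Conditioning on all but one coordinate of $\xi$ gives
\begin{align}
 P\bigl(|\theta\cdot x-c|\le 1/(3\sqrt d)\bigr)\le\eps/5
 \qquad\text{for all unit }\theta\text{ and all }c. \label{eq:slab}
\end{align}
In Lemmas~\ref{lem:round}--\ref{lem:complete}, $P$ and $b$ refer to the dithered data.

\emph{Rounding.} Fix a radius $L\ge1$. Each group $g$ has coordinates $z_g$, an invertible affine image of $x_g$, with $|z_g|\le L$ on $U$. A new or newly merged group starts with $z_g=x_g/(d2^b)$. By estimating the mean and covariance of $z_g$, we can do one of two things:
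\begin{itemize}
\item certify that $\Cov_Q(z_g)\succeq I$, in which case $g$ is \emph{rounded};
\item find a rational unit vector $\theta$ and a rational $m$ with $\E_Q(\theta\cdot z_g-m)^2\le2$.
\end{itemize}
In the second case we make a \emph{cut}:
\begin{align}
\begin{split}
 U&\leftarrow U\cap\bigl\{|\theta\cdot z_g-m|\le L/(4\sqrt d)\bigr\},\\
 z_g&\leftarrow\bigl(1-\tfrac1{4d}\bigr)\bigl(z_g-(\theta\cdot z_g)\theta\bigr)+2(\theta\cdot z_g-m)\theta.
\end{split}\label{eq:cut}
\end{align}
Points removed by cuts receive an arbitrary label.

\emph{Seeds.} A \emph{$(\mu,\eta)$-seed pair} for $Q$ consists of a class $y$ and two efficiently decidable sets $G_1,G_2$. There must exist events $B_1,B_2$, each depending on a single view, such that
\begin{align}
 Q(B_j\cap\{Y=y\})\ge\mu,\qquad Q\bigl(G_j\,\triangle\,(B_j\cap\{Y=y\})\bigr)\le\eta\qquad(j=1,2).
\end{align}
The two views must be different, and the view of $B_2$ must be linearly sufficient.

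Algorithm~\ref{alg:main} enumerates candidate seed pairs and grows a classifier from each. Its exact tests and tolerances are given in Appendix~\ref{app:proof}. Labels are used only in the last line.

\begin{algorithm}[ht]
\caption{Hidden-View Co-Training}\label{alg:main}
\begin{algorithmic}[1]
\STATE Dither the data. Put the two constant classifiers in a list $\mathcal C$.
\STATE Generate candidates, from three views (Lemma~\ref{lem:seeds}) or from the tails of single features (Assumption~\ref{ass:marker}).
\FORALL{candidate seed pairs}
\REPEAT
\STATE Use the seeds to estimate correlations with the label. Deactivate any group that fails the test in Appendix~\ref{app:complete}.
\STATE If an active group is not rounded, make a cut. Otherwise run the probe of Lemma~\ref{lem:probe}, and either merge two groups or label part of $U$ and remove it.
\UNTIL{the rest of $U$ can be labeled}
\ENDFOR
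\STATE With each resulting classifier, pseudo-label a fresh sample. Add a consistent halfspace to $\mathcal C$ if one exists.
\RETURN the member of $\mathcal C$ with the fewest mistakes on the labeled examples.
\end{algorithmic}
\end{algorithm}

Every expectation is estimated from fresh unlabeled examples, to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, all the estimates needed in the analysis are accurate with probability at least $0.9$. The lemmas below are stated on this event. A run based on a wrong candidate is abandoned if it cannot proceed or exceeds the time bound for a correct one.

\section{Main Results}
We first bound the number of labelings consistent with the unlabeled distribution. We then show how to find the true one efficiently.

\subsection{Assumptions}
\begin{assumption}[Three Hidden Views]\label{ass:three}
There is a partition $S_1,S_2,S_3$ such that $x_{S_1},x_{S_2},x_{S_3}$ are independent given $Y$, and each view is linearly sufficient.
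\end{assumption}

These are the classical co-training conditions, with one more view. Our results also hold under the following alternative.

\begin{assumption}[Two Hidden Views with Markers]\label{ass:marker}
There is a partition $S_1,S_2$ such that $x_{S_1},x_{S_2}$ are independent given $Y$, and at least one view is linearly sufficient. Moreover, for some class $y$, each view contains a \emph{marker}: an event $\{x_i\ge c\}$ or $\{x_i\le c\}$ of probability at least $\mu$ on which $Y=y$.
\end{assumption}

In text classification, a marker is a word that occurs only in one class. The learner knows the lower bound $\mu$, but not the markers or their class.

\subsection{Identifiability from Hidden Views}
\begin{theorem}[Few Labelings]\label{thm:count}
Let $P$ be a distribution with countable support on a product of $d\ge2$ sets. Up to sign, at most $d-2$ nonconstant labelings of its support have three conditionally independent views that each determine the label.
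\end{theorem}

No hypothesis class appears in this statement. A learner that knows $P$ therefore needs only $O(\log(d/\delta)/\eps)$ labels, however complex the classifiers are. The order $d$ is correct, since $\lfloor d/3\rfloor$ arbitrary labelings can each be copied into three features.

With two views the count can be $2^{d-1}-1$. Let $P$ have the standard basis $e_1,\dots,e_d$ as its support, take any nonconstant labeling, and put $S=\{i:Y(e_i)=+1\}$. Then
\begin{align}
 Y=\sign\Bigl(\sum_{i\in S}x_i-\tfrac12\Bigr)=\sign\Bigl(\tfrac12-\sum_{i\notin S}x_i\Bigr). \label{eq:onehot}
\end{align}
Given $Y$, one of the two views is identically zero, so they are independent.

\subsection{Convergence of Hidden-View Co-Training}
The first lemma shows that rounding discards little probability over an entire run.

\begin{lemma}[Rounding]\label{lem:round}
Start from freshly initialized coordinates with radius $L$. Consider any sequence of cuts, merges and other restrictions of $U$, in which cuts are made only while $P(U)>\eps/5$. There are at most $J(L)=O(d^2(b+\log(dL)))$ cuts. Each preserves the bound $|z_g|\le L$ and removes at most a $32d/L^2$ fraction of the current region.
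\end{lemma}

Write $p(L)=32dJ(L)/L^2$ for the resulting bound on the total loss. The next lemma is the central step. It turns~\eqref{eq:tilt} into a procedure that needs only first moments of the labeled distribution.

\begin{lemma}[Probe]\label{lem:probe}
Suppose the views are conditionally independent under $Q$, every group lies in one view, and all active groups are rounded with radius $L$. Let $0<\eta\le\eps$ and $\nu=(2dL)^{-2}$. There are a tolerance $\tau=1/\poly(d,L,1/\eta)$ and an efficient procedure with the following property. Given unlabeled examples, and estimates within $\tau$ of $\E_QY$ and of $\E_Q[Yz_i/L]$ for all active coordinates, it returns one of:
\begin{enumerate}[(i)]
\item a correct report that the active features are not linearly sufficient under $Q$;
\item a classifier with error at most $3\eps$ under $Q$;
\item two active groups that lie in the same view;
\item an event $B$ depending on one active group, and an affine function $t$, such that $Q(B)\ge2\nu/5$ and $Q(B\cap\{Yt\le0\})\le\eta$.
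\end{enumerate}
\end{lemma}

In case (iv), $t$ may mix all the views, but $B$ does not. Removing $B$ therefore preserves conditional independence exactly, so pseudo-label errors do not feed into later rounds. Also, the lower bound on $Q(B)$ does not depend on $\eta$.

\begin{lemma}[Three Views Supply Seeds]\label{lem:seeds}
Suppose Assumption~\ref{ass:three} holds and both classes have probability at least $\eps$. There is an inverse polynomial $\mu$ such that, for every $\eta>0$, one can compute $O(d^8)$ candidates from unlabeled data in time $\poly(d,b,1/\eps,1/\eta)$. One of them is either a classifier of risk at most $4\eps$, or a region $U_0$ with $P(U_0)\ge1-\eps$ together with a $(\mu,\eta)$-seed pair for $P(\cdot\mid U_0)$.
\end{lemma}

\begin{lemma}[Seeds Suffice]\label{lem:complete}
Suppose the views are conditionally independent, and $U_0$ is a region with $P(U_0)\ge1/2$. There is $\eta=1/\poly(d,b,1/\eps,1/\mu)$ for which the following holds. From a $(\mu,\eta)$-seed pair for $P(\cdot\mid U_0)$ and unlabeled data, one can compute a classifier with error at most $5\eps$ under $P(\cdot\mid U_0)$, in time $\poly(d,b,1/\eps,1/\mu)$.
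\end{lemma}

Together these lemmas reduce the problem to a choice from a short list.

\begin{theorem}[Convergence without Labels]\label{thm:list}
Under Assumption~\ref{ass:three}, one can compute a list of $O(d^8\log(2/\delta))$ halfspaces from unlabeled data alone, using $\poly(d,b,1/\eps,\log(1/\delta))$ examples and time. With probability at least $1-\delta$, some member has risk at most $\eps$. The same holds under Assumption~\ref{ass:marker}, with a further factor $\poly(1/\mu)$ in the examples and time.
\end{theorem}

\subsection{Generalization Bound for Hidden-View Co-Training}
The length of the list does not depend on $b$, $\eps$ or $\mu$. This gives our main result.

\begin{theorem}[Generalization Bound]\label{thm:main}
Under either assumption, Algorithm~\ref{alg:main} uses the unlabeled examples and time of Theorem~\ref{thm:list}, together with
\begin{align}
 N_L=O\Bigl(\frac{\log d+\log(1/\delta)}{\eps}\Bigr)
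\end{align}
labeled examples. With probability at least $1-\delta$, it returns a halfspace $h$ with $R(h)\le\eps$.
\end{theorem}

Neither the label bound nor the number of views can be reduced.

\begin{proposition}[Lower Bounds]\label{prop:lower}
Let $d\ge48$. Consider a computationally unbounded learner that knows $P$ and attains risk at most $\eps$ with probability at least $3/4$.
\begin{enumerate}[(i)]
\item Some instance satisfying both assumptions, with $\mu=1/2$, requires $N_L\ge\log_2\lfloor d/3\rfloor/(16\eps)$.
\item Some instance with two conditionally independent, linearly sufficient hidden views requires $N_L>(d-2)/(32\eps)$. In this instance, one view has a marker for each of the two opposite classes: $+1$ in the first view and $-1$ in the second, both of probability at least $1/4$.
\end{enumerate}
\end{proposition}

Part (ii) shows that the markers in Assumption~\ref{ass:marker} must indicate the same class. Table~\ref{tab:compare} compares these bounds with earlier work.

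\begin{table}[ht]
\centering\small
\caption{Co-training guarantees for halfspaces. All upper bounds are attained in polynomial time.}\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Result & Views & Split given & Further conditions & Labels\\
\midrule
Balcan and Blum~\cite{BB10} & 2 & yes & none & 1\\
Blum and Mansour~\cite{BM17} & 2, weakly dependent & yes & homogeneous, centered, margin & 1\\
Theorem~\ref{thm:main} & 3 & no & none & $\Theta(\log d/\eps)$\\
Theorem~\ref{thm:main} & 2 & no & markers of one class & $\Theta(\log d/\eps)$\\
Proposition~\ref{prop:lower} & 2 & no & none & $\Omega(d/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm discovers only the dependencies that obstruct its progress. The next result explains why it should not try to find them all.

\begin{proposition}[Finding the Split Is Hard]\label{prop:lpn}
Suppose a polynomial-time algorithm, given labeled examples from any instance of Assumption~\ref{ass:three}, finds a partition satisfying that assumption. Then parities can be learned in polynomial time from uniform examples with noise rate $1/10$.
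\end{proposition}

Since labels only select from the list, they may come from a different distribution, with no view structure of its own.

\begin{corollary}[Distribution Shift]\label{cor:shift}
Let $P$ satisfy either assumption. Suppose the unlabeled examples come from $P$, and the labeled examples come from $P'$, with the same labeling and $\rho^{-1}P\le P'\le\rho P$. Then $O(\rho\log(d/\delta)/\eps)$ labels suffice for risk $\eps$ under $P$. The time and the unlabeled sample grow by a factor $\poly(\rho)$.
\end{corollary}

\section{Conclusion}
For halfspaces, the mere existence of three independent sufficient views reduces the number of labels from order $d/\eps$ to order $\log d/\eps$. The reduction is achievable in polynomial time, even on instances where finding the views is as hard as learning noisy parities. The existence of two views gives no such guarantee, unless something further, such as a pair of markers, links them.

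\subsection{Limitation and Future Work}
The degree of our polynomial is large, and the algorithm is not practical as stated. We assume binary labels, exact sufficiency and exact conditional independence. The views must be sets of coordinates, so embeddings that mix the modalities are not covered. Theorem~\ref{thm:count} applies to arbitrary classifiers, but we prove an efficient counterpart only for halfspaces. Finally, markers are only a sufficient condition for two views. We do not characterize all two-view distributions on which efficient learning from few labels is possible.

\appendix
\section{More Related Work}\label{app:related}
\subsection{Moment Methods}
Recovering correlations with a latent label from three independent observations is classical. The formulas in Step 2 of Appendix~\ref{app:seeds} are of the kind used in~\cite{JNK15}, and medians are used against unknown dependencies in~\cite{CCM21}. Many linear losses depend on the labels only through $\E[Yx]$~\cite{PNNC16,SL16}. Steinhardt and Liang~\cite{SL16} also observe that the exponential loss factors across known views. We use that factorization to test whether two groups share a view.

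\subsection{Learning Halfspaces without a Margin}
Removing outliers, labeling the confident points and repeating is due to Blum, Frieze, Kannan and Vempala~\cite{BFKV98}; see also~\cite{DV04}. Lemma~\ref{lem:round} is a variant of their outlier removal. The difficulty here is that every removed set must lie within one unknown view. Cao and Vempala~\cite{CV23} learn halfspaces without labels under a different assumption, an affine image of a log-concave product distribution with a gap.

\subsection{Seeds and Decompositions}
Markers resemble the seed words of Yarowsky~\cite{Y95} and the anchor words of topic models~\cite{AGM12}. Estimating label moments from one class and unlabeled data is standard~\cite{EN08}. Theorem~\ref{thm:count} is in the spirit of split decomposition~\cite{CE80}, although its proof is direct.

\section{Proof}\label{app:proof}
\subsection{Proof of Theorem~\ref{thm:count}}
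\begin{proof}
Let $\Omega$ be the support of $P$. We use only two properties of a three-view labeling.
\begin{enumerate}[(a)]
\item Two points of $\Omega$ that agree on a view have the same label.
\item If two points have the same label, copying a view from one into the other gives a point of $\Omega$.
\end{enumerate}
We bound the number of nonconstant labelings with these properties. By (a), their views are nonempty.

Let $Y$ and $Z\ne\pm Y$ be two such labelings. Call the views of $Y$ \emph{rows} and those of $Z$ \emph{columns}. Cell $(i,j)$ is the intersection of row $i$ and column $j$. We claim that, after renumbering,
\begin{align}
 \text{cells $(1,2)$ and $(1,3)$ each determine $Z$; cells $(2,1)$ and $(3,1)$ each determine $Y$.}\label{eq:cells}
\end{align}

\emph{Step 1.} Since $Z$ is not a function of $Y$, some two points have the same $Y$ and different $Z$. Copying rows one at a time gives such a pair $o,o'$ that differs in only one row, say row 1. Choose $w$ with $Y(w)\ne Y(o)$. Exchanging $o$ and $o'$ if necessary, assume $Z(w)=Z(o)$.

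Copy the columns of $w$ into $o$ one at a time. Suppose a step gives a point $\tilde o$ with unchanged $Y$. Let $\tilde o'$ be $\tilde o$ with row 1 taken from $o'$. It agrees with $o'$ on the two other columns, so $Z(\tilde o')=Z(o')$. We then continue with $(\tilde o,\tilde o')$ in place of $(o,o')$.

Some step must change $Y$. Call its column column 1, and its result $o''$. Now $o'$ differs from $o$ only in row 1 and flips only $Z$, while $o''$ differs from $o$ only in column 1 and flips only $Y$.

\emph{Step 2.} Let $a\in\{o,o'\}$ and $j\in\{2,3\}$. Obtain $\bar a$ from $a$ by copying column $j$ from any point with the same $Z$. We show that $Y(\bar a)=Y(a)$.

Otherwise $Y(\bar a)=Y(o'')$, so row 1 of $\bar a$ and rows 2 and 3 of $o''$ form a point $c\in\Omega$. It agrees with $a$ on column $5-j$, so $Z(c)=Z(a)$. Copy column 1 of $a$ into $c$. The resulting point has row 1 of $\bar a$ and row 2 of $a$, contradicting (a).

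\emph{Step 3.} Suppose $u,u'$ agree on cell $(1,j)$, where $j\in\{2,3\}$, while $Z(u)=Z(o)$ and $Z(u')=Z(o')$. Copy column $j$ of $u$ into $o$, and column $j$ of $u'$ into $o'$. By Step 2, the two results have the same $Y$. Combine rows 2 and 3 of the first with row 1 of the second. This point agrees with $u$ on column $j$ and with $o'$ on column $5-j$, contradicting (a). This proves the first half of~\eqref{eq:cells}. The second half follows by exchanging rows and columns, since the conclusion of Step 1 is symmetric.

\emph{Step 4.} We induct on $d$. There are no such labelings for $d=2$. Fix $Y$, with rows $S_1,S_2,S_3$. Let $\Omega_i=\{(x_{S_i},Y(x)):x\in\Omega\}$, which has $|S_i|+1$ features, where $2\le|S_i|+1<d$.

Every other labeling $Z$ has a distinguished row, numbered 1 in~\eqref{eq:cells}, and defines a labeling of the corresponding $\Omega_i$. Give it three views there: cell $(1,1)$ together with the new feature $Y$, cell $(1,2)$, and cell $(1,3)$.

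By~\eqref{eq:cells}, these are functions of columns 1, 2 and 3 respectively, so (b) is inherited. The last two satisfy (a). For the first, let $x,x'$ have the same $Y$ and the same cell $(1,1)$. Combine row 1 of $x$ with rows 2 and 3 of $x'$. This point shares cell $(1,2)$ with $x$ and column 1 with $x'$, so $Z(x)=Z(x')$.

Distinct labelings remain distinct on $\Omega_i$. The total is therefore at most $1+\sum_i(|S_i|-1)=d-2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Markov's inequality bounds the fraction removed by~\eqref{eq:cut} by $32d/L^2$. On the new region,
\[
 |z_g|^2\le\bigl(1-\tfrac1{4d}\bigr)L^2+\tfrac{L^2}{4d}=L^2.
\]
Let $A$ be the linear part of the map $x_g\mapsto z_g$. Initially $\det A=(d2^b)^{-|g|}$. Each cut multiplies the determinant by $2(1-\frac1{4d})^{|g|-1}\ge3/2$.

If $\|A\|\ge3L\sqrt d$, then $|z_g|\le L$ confines $U$ to a slab as in~\eqref{eq:slab}, so $P(U)\le\eps/5$. Hence $\det A\le(3L\sqrt d)^{|g|}$ whenever a cut is made. Each group is thus cut $O(d(b+\log(dL)))$ times, and at most $2d$ groups ever exist.

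Each map is a composition of this many rational maps, whose entries need only $\poly(d,\log L)$ bits. Bit lengths therefore stay polynomial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Expectations are under $Q$. Put $\sigma=\sqrt{\eta\nu}/(20d)$ and $s=\sqrt\nu/4$. Call a quantity \emph{negligible} if it is at most $\tau^{1/4}$ times a fixed polynomial in $d,L,1/\eta$. We choose $\tau$ so that every negligible quantity below is at most $\sigma^2/10$.

\emph{Step 1: an almost separating function.} Consider the functions
\[
 t=\theta_0+\sum_{g\text{ active}}t_g,\qquad t_g=\frac{\theta_g\cdot z_g}{2dL},\qquad|\theta_0|\le\tfrac12,\qquad\max_{i\ge1}|\theta_i|=1.
\]
They satisfy $\sum_g|t_g|\le1/2$. Define
\[
 H(t)=\E(Yt)_-=\tfrac12\bigl(\E|t|-\E[Yt]\bigr).
\]
The given moments determine $\E[Yt]$ within $\tau$. A polynomial sample determines $\E|t|$ within $\tau$ for all such $t$, by Hoeffding's inequality on a net of coefficients. The resulting estimate of $H$ can be minimized by at most $2d$ linear programs, one for each constraint $\theta_i=\pm1$.

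If the active features are linearly sufficient, some $t$ has $H(t)=0$. Indeed, if both labels occur, rescale a separator; it takes both signs, so $|\theta_0|\le1/2$. If only label $y$ occurs, take $\theta_0=y/2$. We may therefore return (i) when the estimated minimum exceeds $\tau$. Otherwise we have a function $t$ with
\begin{align}
 H(t)\le2\tau,\qquad Q(Yt<-\sigma)\le2\tau/\sigma.\label{eq:hinge}
\end{align}

\emph{Step 2: class moments near the boundary.} Let $W=e^{-|t|/\sigma}$ and $N_y(\phi)=\E[W\one_{Y=y}\phi]$. For $\phi=1$ or $\phi=t_g$, write
\[
 N_y(\phi)=\tfrac12\bigl(\E\phi+y\E[Y\phi]\bigr)-\E[(1-W)\one_{Y=y}\phi].
\]
The first term is known from the given moments. In the second, replace $\one_{Y=y}$ by $\one_{yt>0}$. The two indicators differ only where $Yt\le0$, and there $1-W\le(Yt)_-/\sigma$. By~\eqref{eq:hinge}, we can thus estimate $N_y(\phi)$ with negligible error.

Suppose the estimate of $N_y(1)$ is at most $\eps$ for some $y$. Predict $\sign t$ where $|t|>\sigma$, and $-y$ elsewhere. The error is at most $2\tau/\sigma+eN_y(1)\le3\eps$, so return (ii). From now on, $N_y(1)\ge\eps/2$ for both classes.

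\emph{Step 3: the weight nearly preserves independence.} Let $Q_y$ have density $W\one_{Y=y}/N_y(1)$ with respect to $Q$. Condition $Q$ on $Y=y$, and write $yt=\sum_vX_v$, where $X_v$ depends on view $v$. The $X_v$ are independent, and
\[
 \E\Bigl[\Bigl(\sum_vX_v\Bigr)_-\Bigm| Y=y\Bigr]\le4\tau/\eps=:q^4.
\]
Let $k_v$ be a $q$-quantile of $X_v$, so that $\Pr(X_v<k_v)\le q\le\Pr(X_v\le k_v)$. With probability at least $q^3$, all $X_v\le k_v$. Hence $\sum_vk_v\ge-q$. Put
\[
 W^*=\prod_ve^{-X_v/\sigma}\one_{X_v\ge k_v}.
\]
If all the indicators equal one, then $yt\ge-q$, so $|W^*-W|\le e^{q/\sigma}-e^{-q/\sigma}\le3q/\sigma$. The complementary event has probability at most $3q$, and on it $|W^*-W|\le1$. Thus $\E[\,|W^*-W|\mid Y=y]\le6q/\sigma$.

Weighting by $W^*$ gives a product distribution across the views. After normalization, $Q_y$ is within total variation distance $12q/(\sigma\eps)$ of it, which is negligible.

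\emph{Step 4: merging.} For active groups $g,g'$, define
\[
 C(g,g')=\sum_yN_y(1)\Cov_{Q_y}(t_g,t_{g'})=\E[Wt_gt_{g'}]-\sum_y\frac{N_y(t_g)N_y(t_{g'})}{N_y(1)}.
\]
Step 2 estimates this with negligible error. Step 3 shows that it is negligible when $g$ and $g'$ lie in different views. If the estimate exceeds $\sigma^2$ in absolute value for some $g\ne g'$, return that pair as (iii).

Otherwise $|C(g,g')|\le2\sigma^2$ for all $g\ne g'$. Also
\[
 \sum_{g,g'}C(g,g')=\sum_yN_y(1)\Var_{Q_y}(t)\le\E[Wt^2]\le\sigma^2.
\]
The diagonal terms are nonnegative, so $C(g,g)\le2d^2\sigma^2$ for every $g$.

\emph{Step 5: labeling.} Let $g$ contain a coordinate with $|\theta_i|=1$. Since $g$ is rounded, $\Var(t_g)\ge\nu$. Compute $m_y\in[-\frac12,\frac12]$ within $\sigma$ of $N_y(t_g)/N_y(1)$. Then $\E[W(t_g-m_Y)^2]\le3d^2\sigma^2$.

Call a point \emph{bad} if $Yt<-\sigma$, or if both $|t|\le\sigma$ and $|t_g-m_Y|>s$. We have $W\ge1/e$ when $|t|\le\sigma$. By Markov's inequality, the bad points have probability at most
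\[
 2\tau/\sigma+3ed^2\sigma^2/s^2\le\eta.
\]

If $|m_+-m_-|>2s$, predict $\sign t$ where $|t|>\sigma$, and elsewhere predict the class whose $m_y$ is nearest to $t_g$. This errs only on bad points, so return (ii).

Otherwise let $B=\{|t_g-m_+|>3s\}$. A point of $B$ that is not bad has $|t|>\sigma$, and hence $Yt>0$. Finally,
\[
 \nu\le\E(t_g-m_+)^2\le9s^2+Q(B),
\]
so $Q(B)\ge7\nu/16$. Return (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seeds}}\label{app:seeds}
\begin{proof}
We may assume $\eta\le\eps$. Moments are under the current distribution $Q$. Conditional expectations given $Y$ are affine in $Y$. Hence functions $\phi,\psi$ of different views satisfy
\begin{align}
 \Cov(\phi,\psi)=\Cov(\phi,Y)\Cov(\psi,Y)/\Var(Y).\label{eq:rankone}
\end{align}
Set $\alpha_0=\eps$. For $j=1,\dots,4$, choose a polynomial $L_j$ and define $a_j,\alpha_j$ so that
\[
 p(L_j)\le\frac{\alpha_{j-1}}{100},\qquad a_j=\frac{\eps^2\alpha_{j-1}}{24dL_j},\qquad\alpha_j=\frac{a_j}{2L_j}.
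\]
There are four stages. Stage $j$ keeps the groups and the region, resets the coordinates, and uses radius $L_j$. The region changes only by cuts. By Lemma~\ref{lem:round}, the total loss is at most $\eps/50$. Therefore $\Var(Y)\ge1-|\E Y|\ge\eps$ throughout.

\emph{Step 1: a weak predictor in each view.} Stages $j=1,2,3$ find functions $u_j$ of three different views, with $|u_j|\le1$ on $U$ and $\Cov(u_j,Y)\ge2\alpha_j$ when chosen. Later stages move $Q$ by at most $\alpha_j/50$ in total variation, so this covariance remains at least $\alpha_j$.

Stage $j$ repeats the following. Round all groups. Estimate $\Cov(z_i,u_k)$ within $a_j/\eps$, for all $i$ and all $k<j$. Call a group \emph{quiet} if all its estimates are at most $2a_j/\eps$ in absolute value. Then branch over these options:
\begin{itemize}
\item End the stage with $u_j=\pm z_i/L_j$, for any coordinate and sign.
\item Merge the first pair of quiet groups that has a cross-covariance entry of estimated magnitude at least $1/(4d)$, and repeat. These estimates have accuracy $1/(16d)$.
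\end{itemize}
The stage has at most $2d^2$ endings.

Call a view \emph{fresh} if it contains none of $u_1,\dots,u_{j-1}$. Follow the branch that ends as soon as a coordinate in a fresh view has $|\Cov(z_i,Y)|>a_j$, choosing that coordinate with the right sign. We show that until then a merge is available and stays within one view. As there are fewer than $d$ merges, this branch ends with a valid $u_j$.

So suppose that $|\Cov(z_i,Y)|\le a_j$ in all fresh views. By~\eqref{eq:rankone}, their groups are quiet. Now take two coordinates of quiet groups in different views. One of them has covariance with $Y$ of magnitude at most $3a_j/(\eps\alpha_{j-1})$. This is immediate if either view is fresh. Otherwise, apply~\eqref{eq:rankone} to the first coordinate and the function $u_k$ in the second coordinate's view. By~\eqref{eq:rankone} again, the covariance of the two coordinates has magnitude at most
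\[
 \frac{3a_jL_j}{\eps^2\alpha_{j-1}}=\frac1{8d}.
\]
Thus groups in different views are not merged.

Next let $\ell=\theta_0+\theta\cdot z$, with $|\theta|=1$, be a separator in a fresh view. It takes both signs on $U$, so $|\ell|\le2\sqrt dL_j$ there. Since $Y\ell>0$,
\[
 \eps\,\E|\ell|\le\E[(Y-\E Y)\ell]=\Cov(\ell,Y)\le\sqrt d\,a_j.
\]
It follows that $\Var(\ell)\le2dL_ja_j/\eps\le1/2$. But rounding gives $\sum_g\Var(\theta_g\cdot z_g)\ge1$. Since $\sum_{i,i'}|\theta_i\theta_{i'}|\le d$, two coordinates in different groups of this view have covariance of magnitude at least $1/(2d)$. A merge is therefore available.

\emph{Step 2: label moments.} Write $c(\phi)=\Cov(\phi,Y)/\sqrt{\Var Y}$. By~\eqref{eq:rankone},
\[
 c(u_1)=\sqrt{\Cov(u_1,u_2)\Cov(u_1,u_3)/\Cov(u_2,u_3)},
\]
and similarly for $u_2,u_3$. If $\phi$ depends on one view, then $c(\phi)$ is the median of the three numbers $\Cov(\phi,u_j)/c(u_j)$, because two of them equal it. Conditional independence also gives
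\[
 \zeta:=\frac{\E\prod_j(u_j-\E u_j)}{\prod_jc(u_j)}=\frac{-2\E Y}{\sqrt{1-(\E Y)^2}},\qquad\text{so}\qquad\E Y=\frac{-\zeta}{\sqrt{4+\zeta^2}}.
\]
These formulas determine $\E[Y\phi]=\E Y\,\E\phi+c(\phi)\sqrt{\Var Y}$ from unlabeled moments. All denominators and radicands are at least inverse polynomial. Hence the inputs of Lemma~\ref{lem:probe} are available to any inverse-polynomial accuracy.

\emph{Step 3: a labeled event in each view.} In stage 4, round all groups, make them all active, and probe repeatedly with parameter $\eta$. Act on the outcome as follows.
\begin{itemize}
\item On (ii), output the classifier. Its risk is at most $4\eps$.
\item On (iii), merge, discard all stored events, round again, and reactivate every group.
\item On (iv), store $(B,t)$ and deactivate the group of $B$, leaving $U$ unchanged.
\item On (i), or when no group is active, stop and set $U_0=U$.
\end{itemize}
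This takes $O(d^2)$ probes. If we stop in the last way, no view is entirely active, because each view is sufficient. Every view thus has a stored event.

Let $\mu=(2dL_4)^{-2}/5$. Each stored event has a class $y$ with $Q(B\cap\{Y=y\})\ge\mu$. Among three views, two have the same such class. Their sets $G=B\cap\{yt>0\}$ differ from $B\cap\{Y=y\}$ only within $B\cap\{Yt\le0\}$. They therefore form a $(\mu,\eta)$-seed pair.

Output every pair of stored events, with both classes. Over all branches, there are at most $(2d^2)^3\cdot2d^2$ candidates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}
\begin{proof}
Let $P_0=P(\cdot\mid U_0)$. Call the view of $B_2$ side 2, and all other features side 1. We treat the sides as two views. The distribution $D=P_0(\cdot\mid Y=y)$ is a product $\lambda_1\times\lambda_2$.

Let $D_1,D_2,D_{12}$ be $D$ conditioned on $B_1$, $B_2$ and $B_1\cap B_2$ respectively. Independence gives
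\[
 \pi:=P_0(Y=y)=\frac{P_0(B_1,Y=y)\,P_0(B_2,Y=y)}{P_0(B_1\cap B_2,Y=y)}.
\]
In particular, the denominator is at least $\mu^2$. Using $G_1$ and $G_2$, we can therefore estimate $\pi$, and expectations of functions bounded by 1 under $D_1,D_2,D_{12}$, with bias at most $\eta\poly(1/\mu)$.

Start with active singleton groups and a polynomial radius $L$ with $p(L)\le\eps$. We keep two regions, $U=U_1\times U_2$ and $U'=U_1'\times U_2'$, both initially the whole space. The factors refer to the sides, and the learner does not know them. Cuts and probes use $Q=P_0(\cdot\mid U)$. The region $U'$ is used only in the following test.

\emph{The test.} Let $\phi$ depend on one group, with $|\phi|\le1$. Let $r_1,r_2,r_{12}$ be its means under $D_1,D_2,D_{12}$, each conditioned on $U'$. By the product structure,
\begin{align*}
 \phi\text{ on side 1}:&\quad r_1=r_{12}=\E_{\lambda_1}[\phi\mid B_1\cap U_1'],\qquad r_2=\E_{\lambda_1}[\phi\mid U_1'],\\
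 \phi\text{ on side 2}:&\quad r_2=r_{12}=\E_{\lambda_2}[\phi\mid B_2\cap U_2'],\qquad r_1=\E_{\lambda_2}[\phi\mid U_2'].
\end{align*}
Estimate each mean within a tolerance $\kappa$. Say that $\phi$ \emph{disturbs} $B_j$ if the estimates of $r_{3-j}$ and $r_{12}$ differ by more than $2\kappa$. Only a function on side $j$ can disturb $B_j$. If a function on side $j$ does not disturb $B_j$, then
\begin{align}
 \bigl|\E_{\lambda_j}[\phi\mid B_j\cap U_j']-\E_{\lambda_j}[\phi\mid U_j']\bigr|\le4\kappa.\label{eq:test}
\end{align}

\emph{The loop.} Each iteration begins by estimating $\pi D_1(U)$. If the estimate is at most $\eps$, label all of $U$ by $-y$ and stop. Otherwise, propose a cut if some active group is not rounded, and probe if all are. Act on the outcome of a probe as follows.
\begin{itemize}
\item On (ii), use the classifier on $U$ and stop.
\item On (iii), merge.
\item On (iv), propose to label $U\cap B$ by $\sign t$ and to restrict $U$ to the complement of $B$.
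\end{itemize}
Before a probe, test each active coordinate $z_i/L$, clipped to $[-1,1]$. Clipping does not change it on $U$. Before a proposed restriction, test the indicator of the event to be kept. If a tested function disturbs $B_1$, permanently deactivate its group and abandon the iteration. A restriction that is carried out is also applied to $U'$, unless it disturbs $B_2$.

\emph{Invariants.} Side 2 is never deactivated, so outcome (i) does not occur. A restriction on side 1 cannot disturb $B_2$, so $U_1=U_1'$ and $U\subseteq U'$. By~\eqref{eq:test} and induction, after $n$ restrictions,
\begin{align}
 \bigl|\lambda_j(U_j'\mid B_j)-\lambda_j(U_j')\bigr|\le4n\kappa\qquad(j=1,2).\label{eq:drift}
\end{align}
Let $\phi=1$, or let $\phi$ be a tested function that does not disturb $B_1$. The distributions $D_1$ and $D$ differ only on side 1, where $U_1=U_1'$. So~\eqref{eq:test} and~\eqref{eq:drift} give
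\begin{align}
 \bigl|\E_{D_1}[\phi\one_U]-\E_D[\phi\one_U]\bigr|\le4(n+1)\kappa.\label{eq:oracle}
\end{align}

For small $\kappa$, the stopping test therefore estimates $P_0(U,Y=y)=\pi D(U)$ within $\eps/2$. If it stops the loop, the last labeling has error at most $2\eps$. Otherwise $P_0(U)\ge\eps/2$ and $D(U)\ge\eps/2$, with three consequences.
\begin{itemize}
\item We have $P(U_0\cap U)\ge\eps/4$, so Lemma~\ref{lem:round} applies.
\item By~\eqref{eq:drift}, each of $D_1,D_2,D_{12}$ gives $U'$ probability at least $\eps/2-8n\kappa\ge\eps/4$. The means in the test can thus be estimated.
\item The identity
\[
 \E_Q[Y\phi]=y\bigl(2\pi\,\E_D[\phi\one_U]/P_0(U)-\E_Q\phi\bigr)
\]
and~\eqref{eq:oracle} supply the inputs of the probe within $O((n+1)\kappa/\eps)$.
\end{itemize}

\emph{Parameters and error.} There are at most $d$ deactivations, $d$ merges and $J(L)$ cuts. Each labeling step multiplies $P_0(U)$ by at most $1-2\nu/5$. The number of iterations is therefore at most
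\[
 T=2d+J(L)+\lceil(3/\nu)\ln(2/\eps)\rceil+2.
\]
Run the probe with error parameter $\eps/T$, and let $\tau\le\eps$ be its tolerance. Take $\kappa$ to be a sufficiently small constant times $\tau\eps/T$. Finally, take the seed error $\eta$ and the sampling errors small enough that all the estimates above are within $\kappa$. Each choice is inverse polynomial and depends only on earlier choices.

The cuts contribute error at most $\eps$, the labeling steps at most $T\cdot\eps/T$, and the last step at most $3\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}
\begin{proof}
Run the preceding lemmas with accuracy $\eps_0$ in place of $\eps$. We first obtain $O(d^8)$ classifiers on the dithered data, one of which has risk at most $6\eps_0$. If a class has probability below $\eps_0$, a constant classifier suffices. Otherwise, under Assumption~\ref{ass:three}, apply Lemma~\ref{lem:seeds} with the value of $\eta$ required by Lemma~\ref{lem:complete}. This is possible because $\mu$ does not depend on $\eta$.

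Under Assumption~\ref{ass:marker}, use empirical quantiles to find, for each original feature, a threshold $c_i$ with
\[
 P(x_i\ge c_i)\ge\mu/2,\qquad P(x_i>c_i)<\mu.
\]
If $\{x_i\ge c\}$ is a marker, then $c\le c_i$, so it contains $\{x_i\ge c_i\}$. Treat lower tails in the same way. Some ordered pair of these $2d$ events, with one of the two classes, is a $(\mu/2,0)$-seed pair for $P$. Apply Lemma~\ref{lem:complete} to every choice.

It remains to produce halfspaces. By~\cite{BEHW89}, for some $n=O((d/\eps)\log(1/\eps))$, with probability at least $0.9$ every halfspace consistent with $n$ correctly labeled random examples has risk at most $\eps$. Set $\eps_0=1/(60n)$. Draw $n$ fresh examples, and let each classifier label their dithered copies. The good classifier makes no mistake with probability at least $0.9$. For each labeling, find a consistent halfspace in the original coordinates by linear programming, if one exists.

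The whole procedure succeeds with probability at least $0.7$. Repeat it $O(\log(2/\delta))$ times and take the union of the lists.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Apply Theorem~\ref{thm:list} with parameters $\eps/4$ and $\delta/2$, obtaining a list $\mathcal C$. By Chernoff bounds, a member of risk at most $\eps/4$ has empirical error at least $\eps/2$ with probability at most $e^{-\eps N_L/12}$. A member of risk above $\eps$ has empirical error at most $\eps/2$ with probability at most $e^{-\eps N_L/8}$. By a union bound, $N_L=\lceil12\ln(2|\mathcal C|/\delta)/\eps\rceil$ suffices.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
(i) Let $k=\lfloor d/3\rfloor$. With probability $1-8\eps$, let $Z_1,\dots,Z_k$ equal a common uniform sign. Otherwise let them be independent uniform signs. The features are three copies of each $Z_j$, padded with zeros. Let $Y=Z_J$ for a uniformly random index $J$.

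Two of the copies of $Z_J$ serve as one view each, and the remaining features form the third. The first two views are constant given $Y$, so Assumption~\ref{ass:three} holds. Combining them gives Assumption~\ref{ass:marker} with $\mu=1/2$.

The distribution $P$ does not depend on $J$. Given the example, each label has entropy at most $8\eps$ bits on average, so the sample carries at most $8\eps N_L$ bits about $J$. Different targets disagree with probability $4\eps$, so a classifier of risk at most $\eps$ identifies $J$. Fano's inequality gives
\[
 8\eps N_L\ge\tfrac34\log_2k-1\ge\tfrac12\log_2k.
\]

(ii) We apply the argument of~\cite{EHKV89} to the example~\eqref{eq:onehot}. Give $e_1$ and $e_2$ probability $1/2-4\eps$ each, with labels $+1$ and $-1$. The events $\{x_1\ge1\}$ and $\{x_2\ge1\}$ are the two markers. Give every other basis vector probability $8\eps/(d-2)$ and an independent uniform label.

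If $N_L\le(d-2)/(32\eps)$, each of these other points is missing from the labeled sample with probability at least $3/4$. The error on them then has expectation at least $3\eps$ and is never above $8\eps$. It exceeds $\eps$ with probability at least $2/7>1/4$. The same holds for some fixed labeling.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lpn}}
\begin{proof}
Let $\xi$ be uniform on $\{-1,+1\}^n$, and write $\chi_A=\prod_{i\in A}\xi_i$ and $\chi=\prod_i\xi_i$. Independently, let $Y$ be a uniform sign, and let $\omega_1,\omega_2$ be independent signs that equal $-1$ with probability $1/4$. The features are $\xi$ and
\[
 x_1=2Y+\beta_1,\qquad x_2=2Y+\beta_2,\qquad x_3=Y,
\]
where $\beta_1=\omega_1\chi_A$ and $\beta_2=\omega_2\chi_{A^c}$. The views $(x_1,\xi_A)$, $(x_2,\xi_{A^c})$ and $x_3$ satisfy Assumption~\ref{ass:three}.

In any valid partition, each view contains one of $x_1,x_2,x_3$, because $\xi$ is independent of $Y$. Moreover, $\E[\beta_1\chi_A\mid Y]=1/2$. If some $\xi_i$ with $i\in A$ lay outside the view of $x_1$, this expectation would factor across the views with a zero factor. So all of $\xi_A$ lies with $x_1$, and likewise all of $\xi_{A^c}$ lies with $x_2$. The partition therefore reveals $A$.

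Finally, let $(\xi,\beta)$ be an example of the parity $\chi_A$ with noise rate $1/10$. With probability $5/8$, set $(\beta_1,\beta_2)=(\beta,\beta\chi)$. Otherwise set $(\beta_1,\beta_2)=(\gamma,-\gamma\chi)$ for a uniform sign $\gamma$. This has the required law, since $\Pr(\omega_1=\omega_2)=5/8$ and $\Pr(\omega_1=-1\mid\omega_1=\omega_2)=1/10$. Drawing $Y$ ourselves gives a labeled example.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shift}}
\begin{proof}
Build the list with accuracy $\eps/(4\rho^2)$ under $P$. Its good member has error at most $\eps/(4\rho)$ under $P'$. The proof of Theorem~\ref{thm:main}, with $\eps/\rho$ in place of $\eps$, selects a member with error at most $\eps/\rho$ under $P'$. Its risk under $P$ is at most $\eps$.
\end{proof}

\end{document}
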